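\documentclass[review]{elsarticle}
\usepackage{geometry,amsmath,amssymb,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{alg}{Algorithm}
\newtheorem{Def}{Definition}
\newdefinition{rmk}{Remark}
\newdefinition{exa}{Example}
\newproof{pf}{Proof}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\begin{frontmatter}
\title{A Sharp Convergence Rate For The Count Sketch Kaczmarz Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that a single count sketch can precondition the maximal weighted residual Kaczmarz method. For a sufficiently tall matrix $A$ of rank $r$ and stable rank at least two, with rows of comparable norm, a sketch with $d$ rows gives the convergence factor $1-c\lambda\sigma_r^2(A)$, where $\det(I+\lambda A^TA)=(d/r)^2$ and $\lambda\sigma_r^2(A)\le1$. This exceeds the rate obtained from subspace embeddings by a factor of order at least $\log(d/r)$, and by a power of $d/r$ when a few singular values dominate. A lower bound on the number of iterations shows that the rate is optimal up to absolute constants for every such spectrum with $r\ge100$.
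\end{abstract}
\end{frontmatter}

\section{Introduction}
Let $A\in\R^{m\times n}$ have rank $r\ge1$, with $m$ much larger than $n$, and suppose that the system
\begin{equation}\label{sys}
Ax=b
\end{equation}
has a solution. The Kaczmarz method \cite{Kaczmarz} projects onto one equation at a time. Strohmer and Vershynin \cite{SV} showed that its randomized version (\texttt{RK}) multiplies the expected squared error by at most $1-\sigma_r^2/\|A\|_F^2$ per step, where $\sigma_r$ is the least nonzero singular value of $A$. Greedy versions, such as that of Bai and Wu \cite{BW} and the maximal weighted residual Kaczmarz (\texttt{MWRK}) method \cite{DG}, inspect all $m$ residuals at each step. Zhang and Li \cite{ZL} avoided this cost by compressing \eqref{sys} once, with a count sketch of $d$ rows, before running \texttt{MWRK}. For $d$ of order $n^2/(\delta\varepsilon^2)$, they proved that this count sketch Kaczmarz (\texttt{CSK}) method has, with probability at least $1-2\delta$, the convergence factor
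\begin{equation}\label{old}
1-\frac{(1-\varepsilon)^3}{n}\cdot\frac{\sigma_r^2}{\|A\|_2^2}.
\end{equation}

The proof of \eqref{old} uses only that the sketch is a subspace embedding. Smaller embeddings are now known. A count sketch needs only $O(r)$ rows if the leverage scores are very small \cite{CFS}, and $O(r)$ rows with $O(\log r)$ nonzeros per column suffice for every matrix \cite{Heidary}. However, this argument yields no more than the \texttt{RK} factor, even for an exact isometry. The closest result we know that goes further is due to Rebrova and Needell \cite{RN}. They obtained the expected factor $1-c\log d\cdot\sigma_r^2/\|A\|_F^2$ for a greedy method that applies a new dense Gaussian sketch to $A$ at every step.

In this paper, we leave the \texttt{CSK} method unchanged and determine its rate on tall systems. Theorem~\ref{main} gives the factor $1-c\min\{1,\lambda\sigma_r^2\}$ as soon as $d/r$ is a large multiple of $\det(I+\lambda A^TA)^{1/2}+\lambda\|A\|_F^2$. It assumes that enough rows are merged into each sketched row, and that either $d\gg r^2$ or the leverage scores are small. Thus one fixed sparse sketch achieves a logarithmic gain like that of \cite{RN}, and a polynomial gain when $A$ has a few large singular values. Corollary~\ref{allA} is a consequence that holds for every matrix and contains \eqref{old}. Theorem~\ref{lower} is a matching lower bound.

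Geometrically, we estimate the inradius of the symmetric convex hull of the normalized sketched rows. For independent vectors, such estimates reduce to tail bounds in a fixed direction \cite{GKKMR,HLO}. Here the rows are dependent, and the gain comes from rows that are both unusually short and unusually well aligned with the error. We borrow Gaussian domination from the theory of charge-symmetric gases \cite{FP}, and the block argument for stable sample compression from Bousquet, Hanneke, Moran and Zhivotovskiy \cite{BHMZ}.

Section~\ref{sec2} recalls the method and proves the convergence theorem. Section~\ref{sec3} contains the lower bound and a comparison with \texttt{MWRK}.

\section{The \texttt{CSK} method and its convergence}\label{sec2}
We write $a_i^T$ for the rows of $A$, $\sigma_1\ge\dots\ge\sigma_r>0$ for its nonzero singular values, ${\rm R}(\cdot)$ for the column space, $\|\cdot\|$ for the Euclidean norm, and $x_\star=A^\dagger b$. The letters $c,C$ denote positive absolute constants that may change from line to line. Let the columns of $U\in\R^{m\times r}$ be an orthonormal basis of ${\rm R}(A)$, and let $u_i^T$ be the rows of $U$. The largest leverage score and the effective number of rows are
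\[
\mu=\max_i\|u_i\|^2,\qquad m_*=\|A\|_F^2/\max_i\|a_i\|^2 .
\]
If all rows have the same norm, then $m_*=m$. For $\lambda>0$ put
\[
G(\lambda)=\lambda\|A\|_F^2,\qquad
\ell(\lambda)=\sum_{i=1}^r\frac{\lambda\sigma_i^2}{1+\lambda\sigma_i^2},\qquad
\Delta(\lambda)=\det(I+\lambda A^TA)^{1/2}.
\]
The ratio $G^2/\ell$ increases with $\lambda$, and $\log\Delta$ is a convex function of $\log\lambda$ with derivative $\ell/2$. We will use the elementary bounds
\begin{equation}\label{facts}
\frac{G}{1+G}\le\ell\le G,\qquad \Delta\le e^{G/2},\qquad
\Delta(K\lambda)\ge K^{\ell(\lambda)/2}\Delta(\lambda)\quad(K\ge1).
\end{equation}
On ${\rm R}(A^T)$ we also use the norm given by
\begin{equation}\label{norm}
|x|_\lambda^2=x^T\lambda A^TA(I+\lambda A^TA)^{-1}x=\min_w\{\lambda\|A(x-w)\|^2+\|w\|^2\}.
\end{equation}

\begin{Def}[Count sketch \cite{CCF,CW}]
Let $h(1),\dots,h(m)$ be uniform on $\{1,\dots,d\}$. A count sketch $\bS\in\R^{d\times m}$ has a uniform random sign in each position $(h(i),i)$ and zeros elsewhere, all choices being independent. The set $h^{-1}(j)$ is called the $j$th bucket.
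\end{Def}

\begin{alg}[The \texttt{CSK} method \cite{ZL}]
Take $x_0\in{\rm R}(A^T)$ and draw one count sketch $\bS$. Let $z_1^T,\dots,z_d^T$ be the rows of $\bS A$, and let $\widetilde b=\bS b$. For $k=0,1,\dots$, choose $j$ maximizing $|\widetilde b_j-\ip{z_j}{x_k}|/\|z_j\|$ among the nonzero rows, and set
\[
x_{k+1}=x_k+\frac{\widetilde b_j-\ip{z_j}{x_k}}{\|z_j\|^2}\,z_j .
\]
\end{alg}

\begin{rmk}
Let $M(x)=\max_{z_j\ne0}|\ip{z_j}{x}|/\|z_j\|$, with $M=0$ if $\bS A=0$. This is a seminorm with $M(x)\le\|x\|$. Each step is an orthogonal projection, so
\begin{equation}\label{step}
\|x_{k+1}-x_\star\|^2=\|x_k-x_\star\|^2-M(x_k-x_\star)^2 .
\end{equation}
All rows and all errors lie in ${\rm R}(A^T)$. In the proofs we restrict to this space, so that $n=r$, and seek a lower bound for $M$.
\end{rmk}

The analysis rests on four lemmas. The first is the standard embedding bound.

\begin{lem}[\cite{NN,MM}]\label{ose}
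With probability at least $1-(r^2+r)/(\varepsilon^2d)$, every $x$ satisfies
$(1-\varepsilon)\|Ax\|^2\le\|\bS Ax\|^2\le(1+\varepsilon)\|Ax\|^2$.
\end{lem}

The second shows that a sketched row is short with probability at least of order $1/\Delta$.

\begin{lem}\label{small}
Let $\zeta\in\{0,\pm1\}^m$ have independent symmetric entries with $\PP(\zeta_i\ne0)\le p$, where $0<p\le1/3$, and let $z=A^T\zeta$. For all $s>0$ and $v\in\R^m$,
\[
\PP\Big(\|z\|^2\le 8p\,\ell(s)/s,\ \ |\ip{v}{\zeta}|\le2\sqrt p\,\|v\|\Big)\ge\frac1{2\Delta(s)} .
\]
\end{lem}

\begin{pf}
With $p_i=\PP(\zeta_i\neq0)$, the characteristic function of $\zeta$ is $\varphi(y)=\prod_i(1-p_i+p_i\cos y_i)>0$. Writing $q=1-\cos y_i$ and using $2p_i\le1-p_i$, we find
\[
-\frac{\partial^2}{\partial y_i^2}\log\varphi(y)=p_i\,\frac{1-(1-p_i)q}{(1-p_iq)^2}\le p .
\]
Therefore $\varphi(y)\ge e^{-p\|y\|^2/2}$, and the second derivative along $v$ satisfies $-\partial_v^2\varphi\le p\|v\|^2\varphi$.

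Let $\beta=s/p$ and $g\sim N(0,\beta I)$, and define
\[
f(x)=\E\,e^{-\beta\|z-x\|^2/2}=\E\,[\varphi(Ag)\cos\ip{g}{x}].
\]
Then $f(0)\ge\E e^{-p\|Ag\|^2/2}=1/\Delta(s)$. Let $\widetilde\PP$ have density $e^{-\beta\|z\|^2/2}/f(0)$ with respect to $\PP$. We have
\begin{equation}\label{dom}
\widetilde\E\ip{v}{\zeta}^2=-\E\,[(\partial_v^2\varphi)(Ag)]/f(0)\le p\|v\|^2 .
\end{equation}
Since $\varphi>0$, the function $f$ is maximal at $0$. Its second derivative there along a unit vector $w$ equals $f(0)(\beta^2\widetilde\E\ip{z}{w}^2-\beta)$, so $\widetilde\E\ip{z}{w}^2\le p/s$. Apply this bound, and \eqref{dom} with $Aw$ in place of $v$, to each right singular vector $w$. This gives
\[
\widetilde\E\|z\|^2\le\sum_i\min\{p\sigma_i^2,p/s\}\le2p\,\ell(s)/s .
\]
By Markov's inequality, the event in the lemma has $\widetilde\PP$-probability at least $1/2$. The density of $\widetilde\PP$ is at most $\Delta(s)$, and the result follows. \qed
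\end{pf}

The next two lemmas are stated for $\lambda=1$. In them we write $G=G(1)$, $\ell=\ell(1)$ and $\tau=\sqrt{\ell/d}$, and assume that $A$, $d$ and a parameter $t>0$ satisfy
\begin{equation}\label{normal}
G\ge1,\qquad m_*\ge dG^2/\ell,\qquad (\Delta(8)+2G)/d\le t^2\le1/16 .
\end{equation}
Then $d\ge48$, $1/2\le\ell\le G$ and $\|a_i\|^2\le\ell/(dG)$. Consequently,
\begin{equation}\label{rows}
\|a_i\|^2\le\min\{\tau^2,1/d\},\qquad \sum_i\|a_i\|^4\le\tau^2\le t^2/2 .
\end{equation}
For a set $J$ of row indices, let
\[
N_J(x)=\Big(\sum_{i\in J}\min\{\ip{a_i}{x}^2,t^2\}\Big)^{1/2}.
\]
Call $x$ \emph{$J$-spread} if $N_J(x')\ge33$ whenever $\|x'-x\|\le1/8$. This property is preserved when $J$ is enlarged. We first show that one bucket has a good chance of detecting a spread vector.

\begin{lem}\label{bucket}
Assume \eqref{normal}, and let $x$ be $J$-spread. Let $z=\sum_{i\in J}\zeta_ia_i$, where the $\zeta_i\in\{0,\pm1\}$ are independent and symmetric with $\PP(\zeta_i\ne0)=p\in[1/d,2/d]$. Then
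\[
\PP\big(|\ip{z}{x}|>\|z\|/8\big)\ge c/(dt^2).
\]
\end{lem}

\begin{pf}
Let $\psi(u)=\int_0^{|u|}\min\{s,\tau\}\,ds$, and let $x'$ minimize $\sum_{i\in J}\psi(\ip{a_i}{x'})$ subject to $\|x'-x\|\le1/8$. Put $y_i=\ip{a_i}{x'}$ for $i\in J$, and $y_i=\zeta_i=0$ for $i\notin J$. Let $\bar y_i=\psi'(y_i)$, which is $y_i$ clipped to $[-\tau,\tau]$. By first-order optimality, $x'$ also minimizes $\ip{A^T\bar y}{\cdot}$ on the ball. Hence
\begin{equation}\label{opt}
\ip{A^T\bar y}{x-x'}=\|A^T\bar y\|/8 .
\end{equation}

\emph{Case 1: $\|\bar y\|\ge32$.} We bias the signs. Put $\theta=16\tau/\|\bar y\|^2$ and $v=\theta\bar y$, so that $\theta\le\tau/64$ and $\|v\|\le\tau/2$. Define a new law $\QQ$ for $\zeta$ as follows. Put each $i\in J$ in a set $\mathcal I$ independently with probability $|v_i|$, and set $\zeta_i=\sgn v_i$ for $i\in\mathcal I$. For $i\in J\setminus\mathcal I$, draw $\zeta_i$ independently and symmetrically, making it nonzero with probability $(p-|v_i|)_+/(1-|v_i|)\le p$.

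If $|v_i|\le p$, then $\QQ(\zeta_i=\pm1)=(p\pm v_i)/2$, and the likelihood ratio of coordinate $i$ is $1+v_i\zeta_i/p$. If $|v_i|>p$, this ratio is $2|v_i|/p\le e^{|v_i|/p}$ at $\sgn v_i$, at most $1$ at $0$, and $0$ at $-\sgn v_i$. Thus
\begin{equation}\label{ratio}
d\QQ/d\PP\le\exp(\ip{v}{\zeta}/p).
\end{equation}

Let $W=\sum_{i\in\mathcal I}(\sgn v_i)a_i$ and $Y=\sum_{i\in\mathcal I}|\bar y_i|$. Then $\ip{W}{x'}\ge Y$. The variable $Y$ has mean $16\tau$ and variance at most $16\tau^2$. The vector $W$ has mean $A^Tv$, and by \eqref{rows},
\[
\E\|W-A^Tv\|^2\le\sum_i|v_i|\|a_i\|^2\le\|v\|\tau\le\tau^2/2 .
\]
So, with probability at least $1/2$, the set $\mathcal I$ satisfies $8\tau\le Y\le24\tau$ and $\|W-A^Tv\|\le2\tau$.

Fix such a set. Let $\zeta'$ be $\zeta$ with the entries in $\mathcal I$ set to zero, and let $z'=A^T\zeta'$, so that $z=W+z'$. By Lemma~\ref{small} with $s=1$ and the symmetry of $\zeta'$, with conditional probability at least $1/(4\Delta(1))$ we have
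\[
\|z'\|\le4\tau,\qquad |\ip{v}{\zeta'}|\le\sqrt p\,\tau,\qquad \ip{z'}{x}\ge0 .
\]
On this event $\|z\|\le\|A^Tv\|+6\tau$, and \eqref{opt} gives
\[
\ip{z}{x}\ge\ip{W}{x'}+\ip{W}{x-x'}\ge8\tau+\|A^Tv\|/8-\tau/4>\|z\|/8 .
\]
Moreover,
\[
\ip{v}{\zeta}/p\le(\theta Y+\sqrt p\,\tau)/p\le3\ell/8+\sqrt\ell\le\ell+1 .
\]
By \eqref{ratio}, the required probability is at least $e^{-\ell-1}/(8\Delta(1))$. This suffices, because $e^\ell\Delta(1)\le\Delta(8)\le dt^2$ by \eqref{facts} and \eqref{normal}.

\emph{Case 2: $\|\bar y\|<32$.} We use one large coordinate. Let $T=\{i:|y_i|>\tau\}$. Since $N_J(x')\ge33$, we have $\sum_{i\in T}\min\{y_i^2,t^2\}\ge1$. If $|T|>d/4$, keep only $\lfloor d/4\rfloor$ of its elements, each of which contributes at least $\tau^2\ge1/(2d)$. In either case,
\begin{equation}\label{T}
|T|\le d/4,\qquad \sum_{i\in T}\min\{y_i^2,t^2\}\ge1/16 .
\end{equation}
Let $z'=\sum_{i\notin T}\zeta_ia_i$. We claim that
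\begin{equation}\label{claim}
\PP(\|z'\|\le4u)\ge c\min\{u^2,t^2\}/t^2\qquad\text{for all }u\ge\tau .
\end{equation}
Let $s$ be the smallest number in $[1/G,1]$ with $\ell(s)/s\le du^2$; the value $1$ qualifies. By Lemma~\ref{small}, the probability in \eqref{claim} is at least $1/(2\Delta(s))$. If $s=1/G$, then $\Delta(s)\le\sqrt e$. Otherwise $du^2=\ell(s)/s$. Then \eqref{facts} and the convexity of $\log(\Delta(8s)/s)$ in $\log s$ give
\[
du^2\Delta(s)\le\frac{\Delta(8s)}{s}\le\max\{\Delta(8),G\Delta(8/G)\}\le e^4dt^2 .
\]
This proves \eqref{claim}.

For $i\in T$, let $E_i$ be the event that $\zeta_i$ is the only nonzero entry indexed by $T$. These events are disjoint and independent of $z'$, and $\PP(E_i)\ge p(1-p|T|)\ge1/(2d)$. Suppose that $E_i$ holds, $\|z'\|\le4|y_i|$ and $\zeta_iy_i\ip{z'}{x}\ge0$. Since $\|a_i\|\le\tau<|y_i|$, we get $\|z\|\le5|y_i|$ and
\[
|\ip{z}{x}|\ge|y_i|-\|a_i\|/8\ge7|y_i|/8>\|z\|/8 .
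\]
By symmetry, the sign condition costs at most a factor $2$ in probability. Summing over $i\in T$ and using \eqref{T} and \eqref{claim} completes the proof. \qed
\end{pf}

The last lemma shows that a vector on which \texttt{CSK} makes little progress must be spread over the rows $J_0=\{i:h(i)>d/2\}$.

\begin{lem}\label{spread}
Assume \eqref{normal}. The following holds with probability at least $1-Crt^2-8r^2/d$, and with probability at least $1-Crt^2$ if $t^2\ge4900\mu$. Whenever $|\hat x|_1=71$ and $M(\hat x)\le1/8$, every $x$ with $|x-\hat x|_1\le1/2$ is $J_0$-spread.
\end{lem}

\begin{pf}
Let $(\xi_j,\rho_j)\in\R^r\times[0,\infty)$ be finitely many independent bounded pairs, and let $f_j(w)=\min\{\ip{\xi_j}{w}^2,\rho_j^2\}$. The map $u\mapsto\min\{u^2,\rho^2\}$ is $2\rho$-Lipschitz and vanishes at $0$. Symmetrization and the contraction principle \cite[Lemma 6.3 and Theorem 4.12]{LT} therefore give
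\begin{equation}\label{contr}
\E\sup_{\|w\|\le70}\Big|\sum_j\big(f_j(w)-\E f_j(w)\big)\Big|^2\le C\sum_j\E\,\rho_j^2\|\xi_j\|^2 .
\end{equation}
Write $y=Ax=Uw$. We establish three bounds. Each holds simultaneously for all $\|y\|\le70$, except with probability $Crt^2$.

First, take $(\xi_i,\rho_i)=(\mathbf 1_{\{i\in J_0\}}u_i,t)$ in \eqref{contr}. Since $\PP(i\in J_0)\ge1/2$ and $\sum_i\|u_i\|^2=r$, Chebyshev's inequality gives
\begin{equation}\label{b1}
\sum_{i=1}^m\min\{y_i^2,t^2\}\le2N_{J_0}(x)^2+2 .
\end{equation}

Second, let $\xi_j^T$ be the $j$th row of $\bS U$ and let $\rho_j=\|z_j\|$. These pairs are independent given $h$. Expanding the fourth moments and using \eqref{rows}, we obtain
\[
\sum_j\E\|z_j\|^2\|\xi_j\|^2\le\sum_i\|a_i\|^2\|u_i\|^2+\frac{3Gr}{d}\le\frac{4Gr}{d}\le2rt^2 .
\]
Let $\beta_j=\sum_{h(i)=j}\|a_i\|^2$. By Jensen's inequality,
\[
\E[f_j(w)\mid h]\le\min\Big\{\sum_{h(i)=j}y_i^2,\ \beta_j\Big\}\le\sum_{h(i)=j}\min\{y_i^2,t^2\}+(\beta_j-t^2)_+ .
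\]
Put $V=\sum_j(\beta_j-t^2)_+$. Applying \eqref{contr} given $h$, and then averaging over $h$, yields
\begin{equation}\label{b2}
\sum_j\min\{\ip{z_j}{x}^2,\|z_j\|^2\}\le\sum_{i=1}^m\min\{y_i^2,t^2\}+V+1 .
\end{equation}

Third, $V\le1$. Indeed, $\E\beta_j=G/d\le t^2/2$, so $(\beta_j-t^2)_+\le(\beta_j-\E\beta_j)^2/(2t^2)$. Hence $\E V\le\sum_i\|a_i\|^4/(2t^2)\le1/4$. Changing $h(i)$ changes $V$ by at most $\|a_i\|^2$. The Efron--Stein inequality thus bounds the variance of $V$ by $t^2$, and Chebyshev's inequality applies.

We next deduce that
\begin{equation}\label{flat}
\|Ax\|\ge70\ \text{ and }\ M(x)\le1\quad\Longrightarrow\quad N_{J_0}(x)\ge34 .
\end{equation}
By scaling $x$ down, we may assume $\|Ax\|=70$. If $t^2\ge4900\mu$, then all $|y_i|\le t$, so the left side of \eqref{b1} is $4900$ and \eqref{flat} follows. Otherwise we add the event of Lemma~\ref{ose} with $\varepsilon=1/2$. Since $M(x)\le1$, the left side of \eqref{b2} is then $\|\bS Ax\|^2\ge2450$. Thus $2450\le2N_{J_0}(x)^2+4$, which again gives \eqref{flat}.

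Finally, let $\hat x$ and $x$ be as in the lemma, and let $\|x'-x\|\le1/8$. By \eqref{norm}, there is $v$ with $\|v\|\le1/2$ and $\|A(x-\hat x-v)\|\le1/2$. The vector $x''=\hat x+v+(x'-x)$ satisfies $\|x''-\hat x\|\le5/8$. Hence $M(x'')\le1$ and $\|Ax''\|\ge|x''|_1\ge70$. By \eqref{flat},
\[
N_{J_0}(x')\ge N_{J_0}(x'')-\|A(x'-x'')\|\ge34-1/2 ,
\]
so $x$ is $J_0$-spread. \qed
\end{pf}

\begin{thm}\label{main}
Let $\bS\in\R^{d\times m}$ be a count sketch, and let $\lambda$ satisfy
\begin{equation}\label{load}
G(\lambda)\ge1,\qquad m_*/d\ge G(\lambda)^2/\ell(\lambda).
\end{equation}
With probability at least
\begin{equation}\label{prob}
1-Cr\Big(\frac{\Delta(\lambda)+G(\lambda)}{d}+\min\Big\{\frac rd,\ \mu\Big\}\Big),
\end{equation}
the \texttt{CSK} iterates satisfy, for all $x_0\in{\rm R}(A^T)$ and all $k\ge0$,
\[
\|x_{k+1}-x_\star\|^2\le\|x_k-x_\star\|^2-c\,|x_k-x_\star|_\lambda^2
\le\Big(1-\frac c2\min\{1,\lambda\sigma_r^2\}\Big)\|x_k-x_\star\|^2 .
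\]
\end{thm}

\begin{pf}
The second inequality follows from \eqref{norm}. By \eqref{step}, it remains to show that $M(x)^2\ge c|x|_\lambda^2$ for all $x$.

Let $\lambda_0=\max\{\lambda/8,\|A\|_F^{-2}\}\le\lambda$. Then \eqref{load} holds at $\lambda_0$, and
\[
\Delta(8\lambda_0)\le e^4\Delta(\lambda),\qquad |x|_{\lambda_0}^2\ge|x|_\lambda^2/8 .
\]
Replacing $A$ by $\sqrt{\lambda_0}A$ changes none of $M$, $m_*$ and $\mu$, so we may take $\lambda_0=1$. Set $t^2=(\Delta(8)+2G(1))/d$, and add $4900\mu$ to this value if $\mu<r/d$. We may assume that $rt^2$ is below any fixed absolute constant, since otherwise \eqref{prob} is negative for large $C$. In particular, \eqref{normal} holds and $d\ge4r$.

Cover the sphere $\{|x|_1=71\}$ by at most $569^r$ closed $|\cdot|_1$-balls of radius $1/4$, which is possible by the usual volume bound. Divide the first $2r\lfloor d/(4r)\rfloor\le d/2$ buckets into $2r$ equal groups, and define the slabs
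\[
H_j=\{x:|\ip{z_j}{x}|\le\|z_j\|/8\}.
\]
For a ball $B$ of the cover and a union $\mathcal G$ of $r$ groups, let $x_{B,\mathcal G}$ be the point of least Euclidean norm in $B\cap\bigcap_{j\in\mathcal G}H_j$, if this set is nonempty. Let $F_{B,\mathcal G}$ be the event that $x_{B,\mathcal G}$ exists, is $J_0$-spread, and lies in all slabs of the other $r$ groups.

To bound $\PP(F_{B,\mathcal G})$, reveal the indices and signs in the buckets of $\mathcal G$. This determines $x_{B,\mathcal G}$. Then reveal the buckets of the other groups one at a time. There are at least $d/8$ of them. Suppose that $u\le d/2$ buckets have been revealed, and let $J$ be the set of indices not yet seen. Given the past, each $i\in J$ falls in the next bucket independently, with probability $1/(d-u)\in[1/d,2/d]$ and with a uniform sign. If $x_{B,\mathcal G}$ is $J$-spread, a condition determined by the past, then by Lemma~\ref{bucket} it lies in the next slab with probability at most $1-c/(dt^2)$. On $F_{B,\mathcal G}$ this condition holds at every stage, because $J\supseteq J_0$. Hence
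\[
\PP(F_{B,\mathcal G})\le\big(1-c/(dt^2)\big)^{d/8}\le e^{-c/(8t^2)} .
\]
There are at most $569^r4^r$ pairs $(B,\mathcal G)$. Since $rt^2$ is small, the union of these events has probability at most $e^{-c/(16t^2)}\le Ct^2$.

Assume now that none of them occurs and that the conclusion of Lemma~\ref{spread} holds. This has probability at least \eqref{prob}. Suppose that some $\hat x$ has $|\hat x|_1=71$ and $M(\hat x)\le1/8$, and let $B$ be a ball of the cover containing it. Every point of $B$ is then $J_0$-spread. The intersection of $B$ with the slabs of all $2r$ groups contains $\hat x$. Let $\check x$ be its point of least Euclidean norm.

The convex set $B'=\{x\in B:\|x\|<\|\check x\|\}$ misses the intersection of these slabs. By Helly's theorem, some $r+1$ or fewer of these sets already have empty intersection. One of them is $B'$, since every slab contains $0$. The others are slabs from at most $r$ groups, and we choose $\mathcal G$ to contain those groups. By uniqueness of the point of least norm, $x_{B,\mathcal G}=\check x$. So $F_{B,\mathcal G}$ occurs, which is a contradiction.

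By homogeneity, $M(x)\ge|x|_1/568$ for all $x$. \qed
\end{pf}

At the sketch size used in \cite{ZL}, we obtain a statement with no assumption on $A$. It implies \eqref{old}, since $\|A\|_F^2\le n\|A\|_2^2$.

\begin{cor}\label{allA}
Let $0<\varepsilon,\delta<1$ and $d\ge Cr^2/(\delta\varepsilon^2)$. With probability at least $1-2\delta$, the \texttt{CSK} method has convergence factor at most
\[
1-\max\{1-\varepsilon,\ cK\}\frac{\sigma_r^2}{\|A\|_F^2},\qquad
K=\min\Big\{r,\ \log\frac{\delta d}{r},\ \sqrt{\frac{m_*}{d}}\Big\}.
\]
\end{cor}

\begin{pf}
As in \cite{ZL}, $M(x)^2\ge\|\bS Ax\|^2/\|\bS A\|_F^2$. By Lemma~\ref{ose} with $\varepsilon/2$, with probability at least $1-\delta$ this is at least $\frac{2-\varepsilon}{2+\varepsilon}\|Ax\|^2/\|A\|_F^2$ for all $x$. Since $\frac{2-\varepsilon}{2+\varepsilon}\ge\max\{1-\varepsilon,1/3\}$, this gives the first term of the maximum, and also the second if $K\le2$.

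If $K>2$, choose $\lambda$ with $G(\lambda)=K/2$. Then $\ell(\lambda)\ge1/2$, so \eqref{load} holds. Also $\lambda\sigma_r^2\le1$ and $\Delta+G\le2e^{G/2}\le2(\delta d/r)^{1/4}$. For large $C$, the failure probability in Theorem~\ref{main} is therefore at most $\delta$. \qed
\end{pf}

\begin{rmk}
The gain over the \texttt{RK} rate has order $G(\lambda)$ when $\lambda\sigma_r^2\le1$, and it can be far larger than a logarithm. For $q>1$ and $1\le k<r$, the choice
\[
\lambda=\min\Big\{\frac{q^{1/k}-1}{\sigma_1^2},\ \frac{\log q}{\sum_{i>k}\sigma_i^2}\Big\}
\]
gives $\Delta\le q$ and $G\le2q$. Take $q$ to be a small multiple of $d/r$. Subject to \eqref{load}, the $k$ largest singular values then disappear from the rate, provided that the second term attains the minimum. A similar effect is known for block projections \cite{DR}. Here each step uses only one row.
\end{rmk}

\begin{rmk}
Some condition on $m_*$ is necessary. If $A$ is $I_n$ padded with zero rows, the nonzero $z_j$ are orthogonal, and some unit vector has $M(x)^2\le1/n$. We do not know whether \eqref{load} is the weakest possible condition. It can, however, be enforced for every system. Given an integer $L$, replace the $i$th equation by $s_i=\lceil L\|a_i\|^2/\|A\|_F^2\rceil$ copies, each divided by $\sqrt{s_i}$. This preserves $A^TA$ and $x_\star$, adds at most $L$ rows, and gives $m_*\ge L$ and $\mu\le\|A\|_F^2/(L\sigma_r^2)$. For large $L$, Theorem~\ref{main} then holds with probability $1-\delta$ and $d=O(r(\Delta+G)/\delta)$.
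\end{rmk}

\section{Sharpness and an example}\label{sec3}
We now show that the term $r\Delta(\lambda)$ cannot be reduced. The \emph{$N$-fold system} consists of $N$ copies of \eqref{sys}, each divided by $\sqrt N$. It has the same matrix $A^TA$, while $m_*$ is multiplied by $N$ and $\mu$ is divided by $N$. Let $v_1,\dots,v_r$ be the right singular vectors of $A$.

We use Gordon's inequality \cite{Gordon}, combined with Gaussian concentration, in the following form. Let $T$ be a closed set of unit vectors in $\R^d$, and let $\Gamma\in\R^{d\times k}$ and $g'\in\R^d$ be standard Gaussian. Then, for $u>0$, with probability at least $1-e^{-u^2/2}$,
\begin{equation}\label{gordon}
\min_{\nu\in T}\|\Gamma^T\nu\|\ge\sqrt{k-1}-\E\max_{\nu\in T}\ip{\nu}{g'}-u .
\end{equation}

\begin{thm}\label{lower}
Let $r\ge100$, $\gamma=\lambda\sigma_r^2\le1$ and $d\le r\Delta(\lambda)/2000$. Apply a count sketch with $d$ rows to the $N$-fold system, and let $x_0=x_\star+v_r$. For all large $N$, with probability at least $0.8$, every sequence of Kaczmarz steps on the sketched system satisfies
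\[
\|x_k-x_\star\|^2\ge\|x_0-x_\star\|^2/8\qquad\text{for all }k\le1/(64\gamma).
\]
\end{thm}

\begin{pf}
It suffices to find $w$ with
\begin{equation}\label{cert}
\ip{w}{v_r}=1,\qquad \|w\|^2\le2,\qquad |\ip{z_j}{w}|<4\sqrt\gamma\,\|z_j\|\quad(1\le j\le d).
\end{equation}
Indeed, the squared step lengths sum to at most $1$, so the first $k$ steps have total length at most $\sqrt k$. Then $\ip{x_k-x_\star}{w}\ge1-4\sqrt{\gamma k}\ge1/2$, and the claim follows from the Cauchy--Schwarz inequality.

The sketched matrix is $N^{-1/2}$ times a sum of $N$ independent copies of $\bS A$. By the central limit theorem, its rows, multiplied by $\sqrt d$, converge jointly to independent $N(0,A^TA)$ vectors. The solvability of \eqref{cert} is an open, scale-invariant condition. So it is enough to prove it with probability at least $0.88$ when $z_j=\sum_i\sigma_ig_{ji}v_i$, with independent standard Gaussians $g_{ji}$. Put $\alpha_i=\lambda\sigma_i^2$, $p=\lceil r/2\rceil$ and $\Delta=\Delta(\lambda)$.

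Suppose first that $\alpha_p>1$, and let $s_j=(3\sum_{i<r}\alpha_ig_{ji}^2)^{1/2}$. Since $1+3\alpha_i\ge2(1+\alpha_i)$ for $i\le p$, and $\alpha_r\le1$,
\[
\PP(|g_{jr}|>s_j)\le\E e^{-s_j^2/2}=\prod_{i<r}(1+3\alpha_i)^{-1/2}\le2^{(1-p)/2}/\Delta .
\]
By a union bound, with probability at least $0.9$ we have $|g_{jr}|\le s_j$ for all $j$. As $\sigma_rs_j\le\sqrt{3\gamma}\|z_j\|$, the vector $w=v_r$ satisfies \eqref{cert}.

Suppose now that $\alpha_p\le1$, and let $s_j=(3\sum_{i\le p}\alpha_ig_{ji}^2)^{1/2}$. Since $(1+\alpha_i)(1+\alpha_{i+p})\le1+3\alpha_i$ for $i\le r-p$, we have $\E e^{-s_j^2/2}\le1/\Delta$. Let $g=(g_{jr})_{j\le d}$ and $\Gamma=(g_{ji})_{j\le d,\,p<i<r}$. Then $s$, $g$ and $\Gamma$ are independent. Put
\[
\omega(y)=\Big(\sum_j(|y_j|-s_j)_+^2\Big)^{1/2},\qquad \varrho=\sqrt r/10 .
\]
Every unit vector $\nu$ satisfies $\ip{\nu}{y}\le\sum_js_j|\nu_j|+\omega(y)$. Also, $\E[\omega(g)^2\mid s]\le\sum_je^{-s_j^2/2}$. Since $2d/\Delta\le\varrho^2/10$, Markov's inequality gives, with probability at least $0.9$,
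\[
\omega(g)^2+\sum_je^{-s_j^2/2}\le\varrho^2 .
\]

Fix such $s$ and $g$, and let $T$ be the set of unit vectors with $\sum_js_j|\nu_j|\le\varrho$. If $T$ is nonempty, the expectation in \eqref{gordon} is at most $\varrho+\E\omega(g')\le2\varrho$. The matrix $\Gamma$ has $\lfloor r/2\rfloor-1$ columns. So, with probability at least $0.98$,
\[
\|\Gamma^T\nu\|\ge0.68\sqrt r-2\varrho-3\ge\varrho\qquad\text{for all }\nu\in T .
\]
Treating $\nu\in T$ and $\nu\notin T$ separately, we obtain, for every unit vector $\nu$,
\[
\ip{\nu}{g}\le\sum_js_j|\nu_j|+\varrho\le2\sum_js_j|\nu_j|+\|\Gamma^T\nu\| .
\]
The right side is the support function of the compact convex set $\prod_j[-2s_j,2s_j]+\{\Gamma\xi:\|\xi\|\le1\}$, so $g$ belongs to this set. Choose $\xi$ with $\|\xi\|\le1$ and $|g_{jr}-(\Gamma\xi)_j|\le2s_j$ for all $j$, and put
\[
w=v_r-\sum_{p<i<r}\xi_i\,(\sigma_r/\sigma_i)\,v_i .
\]
Then $|\ip{z_j}{w}|\le2\sigma_rs_j\le2\sqrt{3\gamma}\|z_j\|$, and \eqref{cert} holds. \qed
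\end{pf}

\begin{rmk}
The two theorems match when $\|A\|_F^2\ge2\|A\|_2^2$. In that case every $\lambda\sigma_i^2$ is at most $G/2$, and the concavity of $\log(1+u)$ gives $\Delta\ge1+G/2$. The term $G$ in \eqref{prob} is then redundant.

Let $r\ge100$ and $d\ge Cr$. Define $\lambda_d$ by
\[
\det(I+\lambda_dA^TA)=(d/r)^2,
\]
and assume that $\gamma_d=\lambda_d\sigma_r^2\le c$. By \eqref{facts}, $\Delta(K\lambda)\ge K^{1/4}\Delta(\lambda)$ whenever $K\ge1$ and $\Delta(\lambda)\ge2$. So a constant factor in $\Delta$ changes $\lambda$ by at most a constant factor. Hence, for the $N$-fold system with $N$ large, with probability at least $3/4$, the number of \texttt{CSK} steps needed to reduce the squared error tenfold from the worst starting point lies between $c/\gamma_d$ and $C/\gamma_d$. By \eqref{facts}, $\gamma_d\ge2\log(d/r)\,\sigma_r^2/\|A\|_F^2$.
\end{rmk}

In the Gaussian experiments of \cite{ZL}, \texttt{CSK} takes more iterations than \texttt{MWRK}. On nearly parallel rows it can take fewer, by an arbitrarily large factor. The benefit of combining such rows was exploited by Needell and Ward \cite{NW}, and it was observed numerically for Gaussian sketches in \cite{RN}.

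\begin{exa}
Let $n\ge2$ and $0<\theta\le1/4$, and let $e_1,\dots,e_n$ be the coordinate vectors. Let the rows of $A$ be $\sqrt{1-\theta^2}\,e_1\pm\theta e_i$ for $2\le i\le n$, each repeated equally often. Any two rows are within distance $2\theta$, and after a Kaczmarz step the error is orthogonal to the row just used. So every \texttt{MWRK} step after the first retains at least the fraction $1-4\theta^2$ of the squared error.

Here $\sigma_1^2=m(1-\theta^2)$, $\sigma_2^2=\dots=\sigma_n^2=m\theta^2/(n-1)$, $m_*=m$ and $\mu=n/m$. For $\lambda=1/(m\theta^2)$ we have $G=\theta^{-2}$ and $\Delta\le2/\theta$. Take $d=\lceil Cn/(\delta\theta^2)\rceil$ and $m\ge\max\{2d\theta^{-4},Cn^2/\delta\}$. By Theorem~\ref{main}, with probability at least $1-\delta$, the \texttt{CSK} method has convergence factor $1-c/n$, independently of $\theta$. By comparison, the embedding argument gives at best $1-\theta^2/(n-1)$, and the bound of \cite{RN} is $1-c\theta^2\log d/(n-1)$.
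\end{exa}

These results concern the order of the iteration count. We have not optimized the constants, and the proof gives a value of $c$ too small to predict the behavior of problems of moderate size.

\end{document}
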